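# When Does a Gradient-Norm Penalty Help Orthogonal Gradient Descent? Sharp Rates in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal gradient descent (OGD) and its variant OGD+ protect earlier tasks by projecting every update. The recently proposed OPGD adds a gradient-norm penalty before the projection. In the Neural Tangent Kernel (NTK) regime this penalty looks useless: it changes neither the curvature nor the final interpolant, and early-stopped gradient descent is already minimax optimal. We show that it nevertheless improves the exponent of the generalization rate, and we determine by how much. Suppose that earlier tasks were learned exactly and that the current task has $n$ noisy samples, a smooth target, and kernel eigenvalues $O(i^{-b})$. The worst-case excess risk of optimally stopped OGD+ is then of order $n^{-2b/(2b+1)}$, however smooth the target is. For optimally tuned OPGD it is of order $n^{-(2b+1)/(2b+2)}$. With no eigenvalue assumption the rates are $n^{-2/3}$ and $n^{-3/4}$, and every fixed positive penalty coefficient attains the latter. The gain disappears if the penalty is applied to the projected gradient. For the ReLU NTK on the sphere with i.i.d. inputs, the separation holds for every nonzero smooth target.

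## 1 Introduction

A continual learner has to fit new data without damaging what it already knows. OGD (Farajtabar et al., 2020) does this by removing from each update the directions that would change the outputs on earlier examples. Anonymous (n.d.) study a variant with refreshed gradients, OGD+, and combine it with a gradient-norm penalty to obtain *Orthogonal Penalized Gradient Descent* (OPGD). They report that OPGD generalizes better, and explain this by a smaller Lipschitz constant in a Rademacher bound.

A smaller upper bound does not imply a smaller risk, and in the NTK regime there are reasons for doubt. The Hessian is constant, so no solution is flatter than another. Both methods have the same interpolating endpoint. On a single task, no penalty can improve the worst-case rate of early-stopped gradient descent. We therefore ask whether the penalty can improve the rate of OGD+ when both methods are stopped at their best time.

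**Table 1:** The value of $a$ in the optimal worst-case rate $n^{-a/(a+1)}$, for target smoothness $s$ and eigenvalue decay $b$. The first row is due to Blanchard & Mücke (2018), for $s,b>1$. The other rows are Theorem 1.

| Method | $1\le s\le2$ | $2\le s\le3$ | $s\ge3$ |
|---|---|---|---|
| No projection (minimax rate) | $sb$ | $sb$ | $sb$ |
| OGD+ | $sb$ | $2b$ | $2b$ |
| OGD+ with a penalty on the projected gradient | $sb$ | $2b$ | $2b$ |
| OPGD | $sb$ | $2b+s-2$ | $2b+1$ |

The question presents two difficulties. First, the projection does not commute with the Hessian, so these methods are not spectral filters of the kernel. Second, the penalized flow is nonlinear in the labels, so a lower bound cannot rest on a bias–variance decomposition. We handle the first with a variational inequality that is uniform over projections, and the second with estimates along individual trajectories.

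Our contributions are:

- We prove matching upper and lower bounds for OGD+ and OPGD. The lower bounds hold even if an oracle chooses the penalty schedule and the stopping time, and they use at most two protected examples.
- We separate the two methods for a fixed NTK, i.i.d. inputs, and any fixed nonzero smooth target.
- We show that OPGD with any constant coefficient and a simple stopping rule attains the rate $n^{-3/4}$.

**Related Work.** Appendix B discusses earlier results and the tools we borrow.

## 2 Preliminary

### 2.1 Problem Setup

We work with a fixed tangent kernel (Jacot et al., 2018). The model is $f_\theta(x)=\langle\theta,\varphi(x)\rangle$, where $\theta$ lies in a separable Hilbert space and $\|\varphi(x)\|\le1$. In this regime OGD and OGD+ coincide. All tasks share a target $\theta^*$. For $A\succeq0$ we write $\|f\|_A^2=\langle f,Af\rangle$.

*Earlier tasks.* Together they contain arbitrary inputs $z_1,\dots,z_N$ with exact labels. Let $P$ be the orthogonal projection onto $\{\varphi(z_1),\dots,\varphi(z_N)\}^\perp$. Training starts from zero and stays in the span of the features seen so far. Once these tasks are fitted, the parameter is therefore
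$$\theta_0=(I-P)\theta^*.$$

*Current task.* It has $n$ i.i.d. samples, independent of the earlier tasks, with labels $y_i=f_{\theta^*}(x_i)+\xi_i$ and independent noise $\xi_i\sim N(0,1)$. The training loss is $L(\theta)=\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$. Put
$$\Sigma=\mathbb E\,\varphi(x)\otimes\varphi(x),\qquad H=\frac1n\sum_i\varphi(x_i)\otimes\varphi(x_i),\qquad \zeta=\frac1n\sum_i\xi_i\varphi(x_i).$$
Both operators have trace at most one. With $e=\theta-\theta^*$, the gradient and the excess risk are
$$g=\nabla L(\theta)=He-\zeta,\qquad R(\theta)=\|e\|_\Sigma^2 .$$

For $s,b\ge1$ and a fixed $\kappa\ge1$, let $\mathcal P(s,b)$ be the class of all such instances with
$$\theta^*=\Sigma^{(s-1)/2}v,\quad\|v\|\le1,\qquad\lambda_i(\Sigma)\le\kappa i^{-b}.\tag{1}$$
These are the usual source and capacity conditions. The case $b=1$ places no restriction on $\Sigma$. The classes shrink as $s$ grows.

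### 2.2 Projected Gradient Flows

OPGD projects the gradient of $L+\alpha\|\nabla L\|$. With a coefficient $\alpha_t\ge0$, its flow is
$$\dot\theta_t=-P\Big(g_t+\alpha_t\frac{Hg_t}{\|g_t\|}\Big).\tag{2}$$
OGD+ is the case $\alpha_t=0$. The schedule $\alpha_t=\gamma\|g_t\|$ corresponds to the squared penalty $\frac\gamma2\|\nabla L\|^2$.

Our lower bounds cover two larger families:
$$\text{penalize, then project:}\qquad\dot\theta_t=-P\,w_t(H)\,g_t,\tag{3}$$
$$\text{project, then penalize:}\qquad\dot\theta_t=-w_t(PHP)\,Pg_t.\tag{4}$$
Here $w_t$ is a polynomial of degree at most a fixed $k$. Its coefficients are nonnegative and locally integrable on the time interval $[0,t_{\max})$ of the run. They may depend on all the data, and even on $\theta^*$. A run of (2) ends if $g_t$ reaches zero.

Family (3) contains (2). It also contains the continuous-time form of Algorithm 1 of Anonymous (n.d.), for any perturbation radius. That algorithm uses the GAM penalty (Zhang et al., 2023) and evaluates a gradient at $\theta+cHg$ with $c\ge0$, which gives $w(x)=c_0+c_1x+c_3x^3$.

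Family (4) contains OGD+ and the projected flow of $L+\alpha\|P\nabla L\|$.

In both families $e_0=-P\theta^*$ and $e_t\in\operatorname{ran}P$. Hence no prediction on an earlier training input ever changes.

## 3 Theoretical Result

Define
$$a_0=\min\{sb,\;2b\},\qquad a_1=\min\{sb,\;2b+s-2,\;2b+1\}.$$

**Theorem 1.** *There are $c,C>0$, depending only on $s,b,\kappa,k$, such that the following hold for all large $n$.*

*(i) Let $D=n^{1/(a_0+1)}$. On every instance in $\mathcal P(s,b)$, OGD+ stopped at $t=D^b$ satisfies*
$$\mathbb E R(\theta_t)\le Cn^{-a_0/(a_0+1)}.$$
*Conversely, there is an instance in $\mathcal P(s,b)$ with $N=1$ on which, with probability at least $1/100$, every run of (4) satisfies $\inf_tR(\theta_t)\ge cn^{-a_0/(a_0+1)}$.*

*(ii) Let $D=n^{1/(a_1+1)}$. On every instance in $\mathcal P(s,b)$, OPGD with $\alpha_t=D\|g_t\|$ stopped at $t=D^b$ satisfies*
$$\mathbb E R(\theta_t)\le Cn^{-a_1/(a_1+1)}.$$
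*Conversely, there is an instance in $\mathcal P(s,b)$ with $N=2$ on which, with probability at least $1/100$, every run of (3) satisfies $\inf_tR(\theta_t)\ge cn^{-a_1/(a_1+1)}$.*

The proof is in Appendix C. Since $a_1>a_0$ exactly when $s>2$, the penalty improves the worst-case rate if and only if $s>2$. We now examine the two ingredients of OPGD in turn.

### 3.1 The Impact of the Projection

A method *saturates* if its rate stops improving with the smoothness of the target. Ridge regression saturates at $s=2$, while gradient descent never does. By Theorem 1(i), protecting one correctly labeled example can give gradient descent the ceiling of ridge regression. That example is chosen adversarially.

> **Q1:** Does OGD+ also saturate for an actual NTK and random earlier inputs?

Consider a kernel on the sphere $\mathbb S^d$ whose RKHS is the Sobolev space $W^{m,2}(\mathbb S^d)$, with $m>d/2$ and equivalent norms. We identify parameters with functions. For uniform inputs, $\lambda_i(\Sigma)\asymp i^{-b}$ with $b=2m/d$. The normalized NTK of a fully connected ReLU network with at least two hidden layers is such a kernel, with $m=(d+1)/2$ (Bietti & Bach, 2021; Chen & Xu, 2021).

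**Theorem 2.** *Let all earlier and current inputs be i.i.d. uniform on $\mathbb S^d$. Fix $\eta\in(0,1)$ and any target $\theta^*=\Sigma v$ with $0<\|v\|\le1$. There is $c>0$, independent of $N$ and $n$, with the following property. If $1\le N\le cn^{1/(2b)}$, then with probability at least $1-\eta$ over the inputs, OGD+ satisfies*
$$\inf_{t\ge0}\mathbb E_\xi R(\theta_t)\ge c\min\{N^{-2b},\,N/n\}.$$

The proof is in Appendix D.

**Remark 1.** Take the ReLU NTK and $N\asymp n^{1/(2b+1)}$. Then OGD+ has risk $\Omega(n^{-(2d+2)/(3d+2)})$, whereas Theorem 1(ii) gives OPGD risk $O(n^{-(3d+2)/(4d+2)})$. The second rate is faster in every dimension. After scaling, the target may be any nonzero $C^\infty$ function.

**Remark 2.** The loss of rate is due to the algorithms, since the constraint alone does not force it. For $s,b>1$, one can train without projection and then project once, in a norm adapted to the current task. This preserves all earlier predictions and attains $n^{-sb/(sb+1)}$ in probability (Appendix F).

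### 3.2 The Impact of the Penalty

> **Q2:** Why does the penalty help, and why must it come before the projection?

**Lemma 1.** *Let $\gamma\ge0$, $\lambda>0$ and $G=H+\gamma H^2$. For every $P$, the flow (3) with $w(x)=1+\gamma x$ satisfies*
$$\|e_{1/\lambda}\|_{G+\lambda}\le\lambda\|\theta^*\|_{(G+\lambda)^{-1}}+2\|(I+\gamma H)\zeta\|_{(G+\lambda)^{-1}}.\tag{5}$$

**Remark 3.** For $\gamma=0$, the first term is the bias of ridge regression in the norm $\|\cdot\|_{H+\lambda}$. Adding $\gamma H^2$ shrinks this term for smooth targets. The resulting increase in variance is $O(\gamma/n)$, which is harmless until $\gamma$ reaches the effective dimension.

**Remark 4.** The two orders of operation differ by
$$PH^2P-(PHP)^2=PH(I-P)HP.$$
The gain thus comes from the part of the gradient that the projection discards. That part cannot be used as an update, but it still carries information about the error.

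**Remark 5.** The earlier tasks need not be learned exactly. The upper bounds of Theorem 1 persist if $\theta_0=(I-P)\theta^*+\rho$, where $P\rho=0$ and $|f_\rho(x)|\le n^{-1/2}$ almost surely (Appendix F).

## 4 OPGD with a Constant Coefficient

The schedule in Theorem 1(ii) depends on $s$ and $b$, whereas OPGD was proposed with a constant coefficient.

> **Q3:** Does the gain survive without tuning the penalty?

Fix any $\alpha>0$ and $\eta\in(0,1)$, and put $\epsilon=\sqrt{2/(\eta n)}$. Consider the flow and stopping time
$$\dot\theta_t=-P\Big(g_t+\alpha\frac{H\tilde g_t}{\|\tilde g_t\|}\Big),\qquad\tau=\inf\{t:\|g_t\|\le(6+2/\alpha)\epsilon\}.\tag{6}$$
Here $\tilde g_t$ is the gradient of $L$ at any point within distance $\epsilon$ of $\theta_t$. The choice $\tilde g_t=g_t$ gives (2). Other choices give GAM with radius at most $\epsilon$ and overall penalty weight $\alpha$.

**Theorem 3.** *Let $1\le s\le3$. On every instance in $\mathcal P(s,1)$, with probability at least $1-\eta$, every solution of (6) has $\tau<\infty$ and*
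$$R(\theta_\tau)\le C_\alpha(\eta n)^{-s/(s+1)},\qquad\|e_\tau\|^2\le C_\alpha(\eta n)^{-(s-1)/(s+1)},$$
*where $C_\alpha$ depends only on $\alpha$.*

The proof is in Appendix E.

**Remark 6.** The rule does not use $s$, and for $b=1$ it matches the lower bound of Theorem 1(ii). For $s\ge3$ its rate is $n^{-3/4}$. This beats optimally stopped OGD+ whenever $b<3/2$, which includes the setting of Remark 1 for all $d\ge3$.

**Remark 7.** For $s\ge3$ and any $b$, run (6) until $\tau$ and then run OGD+ for time $n^{b/(2b+2)}$. This attains the optimal rate $n^{-(2b+1)/(2b+2)}$ in probability (Appendix F).

## 5 Conclusion

Orthogonal projection makes gradient descent saturate. A gradient-norm penalty applied before the projection raises the ceiling from $n^{-2b/(2b+1)}$ to $n^{-(2b+1)/(2b+2)}$, and no schedule raises it further. The two components of OPGD therefore interact even in a model whose curvature is constant.

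## References

Anonymous. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. Manuscript under double-blind review, n.d.

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23, 2007.

K. Behdin and R. Mazumder. On statistical properties of sharpness-aware minimization: Provable guarantees. arXiv:2302.11836, 2023.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

G. Blanchard and N. Krämer. Optimal learning rates for kernel conjugate gradient regression. *NeurIPS*, 2010.

G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18, 2018.

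A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Krieg and M. Sonnleitner. Function recovery on manifolds using scattered data. arXiv:2109.04106, 2022.

R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.

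Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.

A. Neubauer. Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *J. Approx. Theory*, 53, 1988.

L. Peng, P. Giampouras, and R. Vidal. The ideal continual learner: An agent that never forgets. *ICML*, 2023.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

X. Zhang, R. Xu, H. Yu, H. Zou, and P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. *CVPR*, 2023.

X. Zhao, H. Wang, W. Huang, and W. Lin. A statistical theory of regularization-based continual learning. *ICML*, 2024.

Y. Zhao, H. Zhang, and X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. *ICML*, 2022.

## A Additional Statement

**Limitations.** We study full-batch flows with a fixed kernel, a shared target, and accurately learned earlier tasks. Risk is measured on the current task. We report no experiments and do not claim that this mechanism accounts for the gains seen in finite networks. For $b>1$, the optimal exponent is attained with a varying coefficient, and we do not determine the best exponent for a constant one. Our constant $C_\alpha$ grows exponentially in $1/\alpha$.

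## B Related Works

**Theory of continual learning.** The closest work is Anonymous (n.d.). It introduces OPGD, derives kernel flows for the projection and the penalty separately, and proves Rademacher upper bounds at intermediate times. Bennani et al. (2020) and Peng et al. (2023) give generalization upper bounds for projection methods, and Doan et al. (2021) analyze their forgetting. Zhao et al. (2024) and Levinstein et al. (2025) study regularization and early stopping in continual linear regression. We know of no earlier matching rates under (1) for OGD+ or OPGD, and of no proof that their risks differ in order.

**Gradient-norm penalties.** The penalty in (2) is that of Zhao et al. (2022). Behdin & Mazumder (2023) analyze the unprojected update $(I+\gamma H)g$. They show that it has smaller bias and larger variance than gradient descent at each iteration.

**Saturation and borrowed tools.** For the saturation of ridge regression, see Bauer et al. (2007) and Li et al. (2023). Our concentration step follows the effective-dimension method of Caponnetto & De Vito (2007). Lemma 1 is related to the projected source conditions of constrained Tikhonov regularization (Neubauer, 1988). Stopping on the gradient norm is a discrepancy principle, used for kernel conjugate gradients by Blanchard & Krämer (2010). Appendix D uses the classical bump-function construction from quadrature lower bounds and a theorem of Krieg & Sonnleitner (2022).

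## C Proof of Theorem 1

### C.1 Proof of Lemma 1

Let $M=PGP$, acting on $\operatorname{ran}P$, and let $\psi_t(x)=(1-\exp(-tx))/x$. The flow is linear, with solution
$$e_t=-\exp(-tM)P\theta^*+\psi_t(M)P(I+\gamma H)\zeta.\tag{7}$$
At $t=1/\lambda$ we have $(x+\lambda)\exp(-tx)\le\lambda$ and $(x+\lambda)\psi_t(x)\le2$ for all $x\ge0$. Hence
$$\|e_t\|_{M+\lambda}\le\lambda\|P\theta^*\|_{(M+\lambda)^{-1}}+2\|P(I+\gamma H)\zeta\|_{(M+\lambda)^{-1}}.$$
The norms $\|\cdot\|_{M+\lambda}$ and $\|\cdot\|_{G+\lambda}$ agree on $\operatorname{ran}P$. For every vector $q$, it follows that
$$\|Pq\|_{(M+\lambda)^{-1}}=\sup_{0\ne f\in\operatorname{ran}P}\frac{\langle q,f\rangle}{\|f\|_{G+\lambda}}\le\|q\|_{(G+\lambda)^{-1}}.$$
This gives (5). ∎

### C.2 Concentration

**Lemma 2.** *Let $D\ge1$ and $\lambda=D^{-b}$, and assume $n\lambda\ge D$. There is a function $\Xi\ge1$ of the inputs such that, for all $\gamma\in[0,D]$,*
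$$\Sigma+\gamma\Sigma^2+\lambda\preceq\Xi\,(H+\gamma H^2+\lambda),\qquad H+\lambda\preceq\Xi\,(\Sigma+\lambda).$$
*Moreover, $\mathbb E\,\Xi^4\le C$ and $\mathbb E[\Xi\operatorname{tr}H(H+\lambda)^{-1}]\le CD$.*

*Proof.* Put
$$\Delta=\|(\Sigma+\lambda)^{-1/2}(H-\Sigma)\|,\qquad\Delta_0=\|H-\Sigma\|,\qquad\Xi=2+\frac{\Delta^2+2D\Delta_0^2}{\lambda}.$$
For every $f$,
$$|\langle f,(\Sigma-H)f\rangle|\le\Delta\|f\|_{\Sigma+\lambda}\|f\|\le\tfrac12\|f\|_{\Sigma+\lambda}^2+\tfrac12\Delta^2\|f\|^2.$$
This gives the second operator inequality, and also $\Sigma+\lambda\preceq2(H+\lambda)+\Delta^2$. Adding $\gamma$ times the inequality $\Sigma^2\preceq2H^2+2\Delta_0^2$ gives the first.

Let $\mathcal N=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Then $\mathcal N\le CD$, by (1) if $b>1$ and by $\operatorname{tr}\Sigma\le1$ if $b=1$. For i.i.d. Hilbert-valued vectors with $\|U_i\|\le B$, Rosenthal's inequality (Pinelis, 1994) gives
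$$\Big(\mathbb E\Big\|\frac1n\sum_iU_i-\mathbb EU\Big\|^8\Big)^{1/8}\le C\Big(\sqrt{\mathbb E\|U\|^2/n}+B/n\Big).$$
Apply it in the Hilbert–Schmidt norm to $(\Sigma+\lambda)^{-1/2}\varphi\otimes\varphi$ and to $\varphi\otimes\varphi$. The $L^8$ norms of $\Delta/\sqrt\lambda$ and $\Delta_0\sqrt{D/\lambda}$ are then at most $C(\sqrt{D/(n\lambda)}+1/(n\lambda))\le C$. Thus $\mathbb E\,\Xi^4\le C$.

Finally, $\operatorname{tr}H(H+\lambda)^{-1}\le\Xi S$, where $S=\operatorname{tr}H(\Sigma+\lambda)^{-1}$. The variable $S$ is an average of i.i.d. variables in $[0,1/\lambda]$ with mean $\mathcal N$. So $\mathbb ES^2\le\mathcal N^2+\mathcal N/(n\lambda)\le CD^2$, and Cauchy–Schwarz gives $\mathbb E[\Xi^2S]\le CD$. ∎

### C.3 Upper Bounds

Take $(a,\gamma)=(a_0,0)$ for part (i) and $(a,\gamma)=(a_1,D)$ for part (ii). Let $\lambda=D^{-b}$. Since $n=D^{a+1}$ and $a\ge b$, Lemma 2 applies and gives $R(\theta)\le\Xi\|e\|_{G+\lambda}^2$. We bound the two terms of (5).

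*Bias.* By Lemma 2 and (1),
$$\lambda^2\|\theta^*\|^2_{(G+\lambda)^{-1}}\le\Xi\lambda^2\sup_{0\le x\le1}\frac{x^{s-1}}{\lambda+x+\gamma x^2}.$$
The supremum is at most $\lambda^{s-2}$ if $s\le2$, and at most $1$ if $s\ge2$. If $s\ge2$ and $\gamma=D$, it is at most
$$\sup_{0\le x\le1}\frac{x^{s-2}}{1+Dx}\le D^{-\min\{s-2,1\}}.$$
In every case the squared bias term is at most $\Xi D^{-a}$.

*Variance.* Given the inputs, $\zeta$ has covariance $H/n$. If $h_j$ are the eigenvalues of $H$, then
$$\mathbb E_\xi\|(I+\gamma H)\zeta\|^2_{(G+\lambda)^{-1}}=\frac1n\sum_j\frac{h_j(1+\gamma h_j)^2}{h_j(1+\gamma h_j)+\lambda}\le\frac1n\sum_j\Big(\frac{h_j}{h_j+\lambda}+2\gamma h_j\Big).$$

Since $\sum_jh_j\le1$, Lemma 2 yields $\mathbb ER\le C(D^{-a}+D/n)\le Cn^{-a/(a+1)}$. ∎

### C.4 Lower Bounds

The instances force a choice. A run either leaves the signal unlearned, fits noise in many weak directions, or amplifies noise in one decoy direction.

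**Construction.** Let $a=a_0$ in part (i) and $a=a_1$ in part (ii). Put
$$D=\lceil n^{1/(a+1)}\rceil,\qquad\lambda=(4D)^{-b},\qquad\mu_0=4^{-b},\qquad p_0=\frac{\lambda}{D\mu_0^2}.$$
Take $n$ so large that $D\ge1/\mu_0$ and $p_0\le1/2$.

The feature of a current input is either zero or one of finitely many orthonormal vectors, called atoms. There are $D$ *bulk* atoms, each of probability $\lambda$. A *pair with parameters* $(\mu,p)$ consists of two further atoms $\mathsf a,\mathsf a'$, of probabilities $\mu$ and $\lambda$, together with one protected example whose feature is $\sqrt{1-p}\,\mathsf a-\sqrt p\,\mathsf a'$. The direction that the pair leaves free is
$$u=\sqrt p\,\mathsf a+\sqrt{1-p}\,\mathsf a'.$$

Each instance has a *signal pair*, which carries the target $\theta^*=\mu^{(s-1)/2}\mathsf a$. Its parameters $(\mu,p)$ are as follows.

| | $s<2$ | $2\le s<3$ | $s\ge3$ |
|---|---|---|---|
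| Part (i) | $(\lambda,1/2)$ | $(\mu_0,\lambda/\mu_0)$ | $(\mu_0,\lambda/\mu_0)$ |
| Part (ii) | $(\lambda,1/2)$ | $(1/D,\lambda D)$ | $(\mu_0,p_0)$ |

In part (ii) we add a *decoy pair* with parameters $(\mu_0,p_0)$.

The probabilities of the atoms sum to at most $2\mu_0+(D+2)\lambda\le1$. They are the nonzero eigenvalues of $\Sigma$. Since $\mu_0\le2^{-b}$ and $\lambda\le(D+4)^{-b}$, condition (1) holds. Substitution shows that the signal pair satisfies
$$\lambda\le\mu\le\mu_0,\qquad p\mu\le\lambda,\qquad\lambda\langle\theta^*,u\rangle^2=\lambda p\mu^{s-1}\ge cD^{-a}.\tag{8}$$
In part (ii) it also satisfies $p\mu^2\le\lambda/D=p_0\mu_0^2$.

**The event.** The operator $H$ is diagonal in the atoms, and its entries $h_j$ are their empirical frequencies. By Chernoff's inequality, every $h_j$ is within a factor $2$ of its mean, except with probability at most $2(D+4)\exp(-n\lambda/8)$. This tends to zero because $n\lambda\ge cD$.

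Given such inputs, $\zeta_j=\sqrt{h_j/n}\,\chi_j$ with independent standard normal $\chi_j$. We further require:

- $\sum_{\rm bulk}\chi_j^2\ge D/2$;
- $\chi\le0$ and $\chi'\le0$ on the signal pair;
- $\chi\ge1$ and $\chi'\ge0$ on the decoy pair, if present.

For large $n$ all of this has probability at least $1/100$, since $\mathbb P(\chi\ge1)/8>0.019$.

Fix such an outcome, a run, and a time $t$. The relevant coordinates of $e_t$ are those along the bulk atoms and the free directions. These vectors have disjoint supports, so the risk is a sum over them, and a coordinate $z$ contributes at least $\lambda z^2$. Put
$$V_t(x)=x\int_0^tw_r(x)\,dr,\qquad V=V_t.$$
This polynomial has nonnegative coefficients and degree at most $k+1$. Hence it is nondecreasing on $[0,\infty)$ and $V(2x)\le2^{k+1}V(x)$.

**Case 1: $V(\lambda)\ge1$.** Under both (3) and (4), a bulk coordinate starts at zero and solves $\dot z_j=-w_t(h_j)(h_jz_j-\zeta_j)$. Therefore
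$$z_j=\big(1-\exp(-V(h_j))\big)\frac{\chi_j}{\sqrt{nh_j}}.$$
Since $V(h_j)\ge2^{-k-1}$ and $h_j\le2\lambda$, we get $R\ge cD/n$.

**Case 2: part (i), with $V(\lambda)<1$.** Let $h,h'$ be the frequencies of the signal pair. Under (4), its coordinate solves
$$\dot z=-w_t(\beta)\big(\beta z-\langle u,\zeta\rangle\big),\qquad\beta=ph+(1-p)h'\le4\lambda.$$
We have $z_0=-\langle\theta^*,u\rangle<0$ and $\langle u,\zeta\rangle\le0$. Thus $|z_t|\ge|z_0|\exp(-V(\beta))\ge|z_0|\exp(-4^{k+1})$, and (8) gives $R\ge cD^{-a}$.

The remaining cases concern part (ii). For a pair with frequencies $h,h'$, let $A_t=pV_t(h)$ and $A'_t=(1-p)V_t(h')$. Under (3), its coordinate solves
$$\dot z=-(\dot A+\dot A')z+\dot A\frac{\chi}{\sqrt{pnh}}+\dot A'\frac{\chi'}{\sqrt{(1-p)nh'}}.\tag{9}$$
If $V(\lambda)<1$, then $A'_t\le2^{k+1}$.

**Case 3: $V(\lambda)<1$ and $p_0V(\mu_0)\ge1$.** On the decoy pair, $z_0=0$, both forcing terms in (9) are nonnegative, and $A_t\ge2^{-k-1}$. Variation of constants gives
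$$z_t\ge\frac{\exp(-A_t')\,(1-\exp(-A_t))}{\sqrt{p_0nh}}.$$
Hence $R\ge c\lambda/(p_0n\mu_0)=c\mu_0D/n$.

**Case 4: $V(\lambda)<1$ and $p_0V(\mu_0)<1$.** Write $V(x)=v_1x+x^2W(x)$, where $v_1\ge0$ and $W$ is nonnegative and nondecreasing. For the signal pair,
$$pV(\mu)\le v_1\lambda+p_0\mu_0^2W(\mu_0)\le V(\lambda)+p_0V(\mu_0)<2.$$
Thus $A_t+A_t'\le3\cdot2^{k+1}$. Here $z_0<0$ and both forcing terms in (9) are nonpositive. So $|z_t|\ge c|z_0|$, and (8) gives $R\ge cD^{-a}$.

In all cases $R(\theta_t)\ge c\min\{D/n,D^{-a}\}\ge cn^{-a/(a+1)}$. ∎

## D Proof of Theorem 2

Constants may depend on the kernel, $v$ and $\eta$. Integrals are with respect to the uniform probability measure. Put $\delta=P\theta^*$ and $B=PHP$. The space $\operatorname{ran}P$ consists of the functions that vanish at $z_1,\dots,z_N$. For such $f$,
$$\langle\delta,f\rangle=\langle\Sigma v,f\rangle=\int vf.$$

**Step 1: $\delta$ is small.** Krieg & Sonnleitner (2022, Theorem 2 and Proposition 1) prove that optimally weighted cubature at $N$ i.i.d. uniform points has expected worst-case error $O(N^{-m/d})$ over the unit ball of $W^{m,2}$. In particular,
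$$\mathbb E\sup\Big\{\int f:\ \|f\|_{W^{m,2}}\le1,\ f(z_1)=\dots=f(z_N)=0\Big\}\le CN^{-b/2}.$$
Since $m>d/2$, multiplication by $v$ is bounded on $W^{m,2}$. It also preserves zeros, so $\mathbb E\|\delta\|\le CN^{-b/2}$.

We also have $\mathbb E\|H-\Sigma\|^2\le1/n$. By Markov's inequality and $N\le cn^{1/(2b)}$, with probability at least $1-\eta$,
$$\|\delta\|\le C_1N^{-b/2},\qquad\|H-\Sigma\|\le\lambda_{2N}(\Sigma)/3.\tag{10}$$
We work on this event.

**Step 2: a fixed part of $\delta$ is learned slowly.** The function $v$ is continuous and nonzero. On some cap it therefore has constant sign and is bounded away from zero. Inside this cap choose $2N$ disjoint caps of radius $cN^{-1/d}$. At least $N$ of them contain no $z_j$.

Let $f$ be the sum of rescaled copies of a fixed smooth bump on $N$ empty caps, with the sign of $v$. Then $\|f\|_{W^{j,2}}\le C_jN^{j/d}$ for integers $j\ge0$. Interpolating between integers, we obtain
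$$f\in\operatorname{ran}P,\qquad\|f\|_\infty\le1,\qquad\langle\delta,f\rangle\ge c_1,\qquad\|f\|\le CN^{b/2}.$$

Set $t_0=(c_1/2C_1)^2N^b$, and let $Q$ be the spectral projection of $B$ onto $[0,1/t_0]$. Then
$$\|(I-Q)f\|^2\le t_0\langle f,Bf\rangle=\frac{t_0}n\sum_if(x_i)^2\le t_0.$$
By (10),
$$c_1\le\|Q\delta\|\|f\|+\|\delta\|\sqrt{t_0}\le\|Q\delta\|\|f\|+c_1/2.$$
Hence $\|Q\delta\|^2\ge cN^{-b}$.

**Step 3: bias for $t\le t_0$.** By (7), the mean error is $\bar e=-\exp(-tB)\delta$. Since $\|v\|_\Sigma\le1$,
$$\|\bar e\|_\Sigma\ge|\langle\Sigma v,\bar e\rangle|=\langle\delta,\exp(-tB)\delta\rangle\ge\exp(-1)\|Q\delta\|^2.$$
Thus $\mathbb E_\xi R\ge\|\bar e\|_\Sigma^2\ge cN^{-2b}$.

**Step 4: variance for $t\ge t_0$.** Let $(\beta_i,u_i)$ be the eigenpairs of $B$, with eigenvalues in decreasing order. The codimension of $\operatorname{ran}P$ is at most $N$. For $i\le N$, interlacing and (10) give
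$$\beta_i\ge\lambda_{2N}(H)\ge\tfrac23\lambda_{2N}(\Sigma)\ge cN^{-b},\qquad\|u_i\|_\Sigma^2\ge\beta_i-\|H-\Sigma\|\ge\beta_i/2.$$
The covariance of $P\zeta$ is $B/n$. By (7),
$$\mathbb E_\xi R\ge\frac1n\sum_{i\le N}\big(1-\exp(-t\beta_i)\big)^2\frac{\|u_i\|_\Sigma^2}{\beta_i}\ge\frac{cN}n.\qquad∎$$

## E Proof of Theorem 3

Both $\mathbb E\|\zeta\|^2$ and $\mathbb E\|H-\Sigma\|^2$ are at most $1/n$. So with probability at least $1-\eta$, both norms are at most $\epsilon$. We work on this event and write $u=\tilde g/\|\tilde g\|$. Note that $\|\tilde g-g\|\le\epsilon$ and $\|\tilde g-He\|\le2\epsilon$.

**Step 1: the error decreases.** We have $\langle u,He\rangle\ge\|g\|-3\epsilon$. For $t<\tau$ we also have $\frac\alpha2\|g\|>(3\alpha+1)\epsilon$. Therefore
$$\frac12\frac d{dt}\|e\|^2\le\epsilon\|e\|-\alpha(\|g\|-3\epsilon)\le\epsilon(\|e\|-1)-\frac\alpha2\|g\|.$$
Since $\|e_0\|\le1$, the norm never exceeds $1$ before $\tau$, and
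$$\frac d{dt}\|e\|^2\le-\alpha\|g\|.\tag{11}$$
In particular $\tau<\infty$. If $\epsilon>1$, the theorem follows from $\|e_\tau\|\le1$. Assume from now on that $\epsilon\le1$.

**Step 2: a representation of the error.** Put
$$r=\frac{s-1}2\in[0,1],\qquad\ell=\epsilon^{1/(1+r)},\qquad A=\ell^{r-1},\qquad\omega=\ell^r.$$
Then $A\epsilon=\omega^2\le\omega$. Splitting the spectrum of $\Sigma$ at $\ell$ gives $\theta^*=\Sigma v_1+v_2$ with $\|v_1\|\le A$ and $\|v_2\|\le\omega$. Integrating (6) gives $e_t=PHp_t+q_t$, where
$$p_t=-v_1-\int_0^t(e+\alpha u),\qquad q_t=P\big(t\zeta-v_2-(\Sigma-H)v_1\big).$$
Thus $\|q_t\|\le2\omega+t\epsilon$.

**Step 3: $\|e_\tau\|\le C_\alpha\omega$.** Let $\Lambda=6\exp(8/\alpha)$. We may assume that $\|e_\tau\|>\Lambda\omega$. By (11), this inequality then holds on all of $[0,\tau]$.

Put $\pi_t=A+\int_0^t\|e\|$. Let $[0,\tau']\subseteq[0,\tau]$ be the maximal interval on which $\max\{\|p_t\|,\pi_t\}\le\Lambda A$. On this interval $t\Lambda\omega\le\Lambda A$, so $t\epsilon\le\omega$. Hence $\|q_t\|\le3\omega\le\|e_t\|/2$, and
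$$\langle p,He\rangle=\langle e-q,e\rangle\ge\tfrac12\|e\|^2.\tag{12}$$
It follows that
$$\langle p,\tilde g\rangle\ge\tfrac12\Lambda^2\omega^2-2\epsilon\Lambda A=\big(\tfrac12\Lambda^2-2\Lambda\big)\omega^2\ge0.$$
Since $\dot p=-e-\alpha u$, we obtain $\frac d{dt}\|p\|\le\|e\|$, and so $\|p_t\|\le\pi_t$.

Before $\tau$ we have $\|He\|\le2\|g\|$. Then (12) gives $\|g\|\ge\|e\|^2/(4\pi_t)$, and (11) yields
$$\frac d{dt}\|e\|\le-\frac{\alpha\|e\|}{8\pi_t}=-\frac\alpha8\frac d{dt}\log\pi_t.$$
Integrating and using $\|e_0\|\le1$, we find $\|p_t\|\le\pi_t\le A\exp(8/\alpha)<\Lambda A$. By continuity, $\tau'=\tau$.

At the stopping time, $\|He_\tau\|\le(7+2/\alpha)\epsilon$. Applying (12) there gives
$$\|e_\tau\|^2\le2\Lambda A\|He_\tau\|\le2\Lambda(7+2/\alpha)\omega^2.$$

**Step 4: the risk.** We have
$$R(\theta_\tau)\le\|e_\tau\|\big(\|He_\tau\|+\epsilon\|e_\tau\|\big)\le C_\alpha\omega\epsilon.$$
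Both claims follow, because $\omega\epsilon=(\epsilon^2)^{s/(s+1)}$ and $\omega^2=(\epsilon^2)^{(s-1)/(s+1)}$. ∎

## F Additional Proofs

**Remark 2.** Let $\lambda=n^{-b/(sb+1)}$. Let $\hat\theta$ be the output of unprojected gradient descent on $L$, started at zero and stopped after about $1/\lambda$ steps. For $s,b>1$, Blanchard & Mücke (2018) show that $\|\hat\theta-\theta^*\|_\Sigma^2=O_{\mathbb P}(\lambda^s)$ and $\|\hat\theta-\theta^*\|^2=O_{\mathbb P}(\lambda^{s-1})$.

Project $\hat\theta$ onto $\theta_0+\operatorname{ran}P$ in the norm $\|\cdot\|_{H+\lambda}$. This affine space contains $\theta^*$, so the distance to $\theta^*$ in that norm does not increase. By Lemma 2, the norm is equivalent to $\|\cdot\|_{\Sigma+\lambda}$ up to a factor $O_{\mathbb P}(1)$. The risk is therefore $O_{\mathbb P}(\lambda^s)$. ∎

**Remark 5.** The vector $\theta-\theta^*-\rho$ satisfies (7) with $\zeta-H\rho$ in place of $\zeta$. This adds at most
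$$2\|G\rho\|_{(G+\lambda)^{-1}}\le2\|\rho\|_G\le2\sqrt{(1+D)/n}$$
to the right side of (5). Since also $\|\rho\|_\Sigma^2\le1/n$, the bound of Appendix C.3 changes only by a constant factor. ∎

**Remark 7.** Let $D=n^{1/(2b+2)}$ and $\lambda=D^{-b}$. Theorem 3 gives $\|e_\tau\|^2\le C_\alpha(\eta n)^{-1/2}$ with probability at least $1-\eta$. Repeat Appendix C.1 with $\gamma=0$ and initial error $e_\tau$. After a further time $1/\lambda$,
$$\|e\|_{H+\lambda}\le\sqrt\lambda\,\|e_\tau\|+2\|\zeta\|_{(H+\lambda)^{-1}}.$$
By Lemma 2 and Markov's inequality, with probability at least $1-2\eta$,
$$R\le C_{\alpha,\eta}\big(\lambda n^{-1/2}+D/n\big)=2C_{\alpha,\eta}\,n^{-(2b+1)/(2b+2)}.\qquad∎$$
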